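# The price of feedback in adaptive online learning with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**
Full-matrix AdaGrad can be accelerated by building its preconditioner from $\tau$ random projections of the gradients (ADA-GP) or of the data (ADA-DP). Wan and Zhang proposed both methods but analyzed only the second, because gradients depend on earlier projections. We determine the cost of this feedback. Consider 1-Lipschitz convex losses whose gradients have rank $r\ge2$, with the step size $\eta$ and all other parameters fixed and the horizon $T$ large. For $\tau>r$, we construct a loss sequence, fixed in advance and consisting almost entirely of the Euclidean norm, on which ADA-GP has expected regret at least $\eta\sqrt{rT(\tau-1)/(\tau-r+1)}$. This holds for Gaussian, sign and sparse projections. For Gaussian projections and a ball of radius $D$, the worst-case expected regret is $\Theta\big((D^2/\eta+\eta\sqrt{\tau/(\tau-r)})\sqrt{rT}\big)$, and the example gives the coefficient of $\eta$ up to a factor $1+O(1/(\tau-r))$. For ADA-DP on fixed data, the factor $\sqrt{\tau/(\tau-r)}$ drops to $\Theta(\log(e\tau/(\tau-r)))$. For both methods, $r+1$ Gaussian projections are necessary and sufficient for $O(\sqrt T)$ expected regret on a ball.

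**Keywords** Online learning · Adaptive methods · Random projection · Lower bounds

## 1 Introduction

Adaptive subgradient methods precondition each step with information from earlier gradients [8]. The full-matrix version, ADA-FULL, stores a $d\times d$ matrix, which is too expensive in high dimensions. Wan and Zhang [15] replaced this matrix by a random sketch with $\tau$ rows. Their first method, ADA-GP, sketches the gradients. The sketch then affects the iterates, and the iterates determine what is sketched next. To avoid this feedback, they introduced ADA-DP, which sketches the data of a linear model, and proved its regret bound for data of rank $r$ with $\tau=\Omega((r+\log T)/\epsilon^2)$.

Two questions follow. How small can $\tau$ be? Is feedback only an obstacle to the proof, or does it increase the regret? We answer both for expected regret, with fixed parameters and a large horizon.

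Our main result is an example in which feedback is harmful although the losses are fixed in advance. With a fixed preconditioner, subgradient descent on the Euclidean norm typically oscillates along the direction with the largest step size [2]. For ADA-GP, this is the direction in which the sketch is weakest. Such gradients would strengthen an exact matrix in that direction. When $\tau$ is close to $r$, they mostly rotate a random sketch, and the oscillation follows the weak direction as it moves. For $2\le r<\tau$, we prove that this multiplies the term $\eta\sqrt{rT}$ in the bound of ADA-FULL by at least $\sqrt{(\tau-1)/(\tau-r+1)}$.

For Gaussian projections on a ball, we then show that the example is essentially the worst possible, even among adversaries who see the sketch. Without feedback, the factor is only logarithmic in $\tau/(\tau-r)$. Thus at $\tau=r+1$ it is $\Theta(\sqrt r)$ for ADA-GP and $\Theta(\log r)$ for ADA-DP. With one row fewer, both methods lose the $\sqrt T$ rate.

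## 2 Related work

**ADAGRAD** Let $G_t=\sum_{i\le t}g_ig_i^\top$, where $g_i$ is the $i$-th subgradient. ADA-FULL runs mirror descent with the matrix $\sigma I+G_t^{1/2}$. On a ball of radius $D$, its regret is at most [8]
$$\frac{\sigma D^2}{2\eta}+\Big(\frac{2D^2}{\eta}+\eta\Big)\operatorname{tr}G_T^{1/2}.\tag{1}$$
For gradients of norm at most one and rank $r$, we have $\operatorname{tr}G_T^{1/2}\le\sqrt{rT}$.

Sketched preconditioners were studied in [11,12]. Methods based on frequent directions [9,14,16] store $G_t$ exactly when $\tau>r$, so they lose nothing in our setting. Feinberg et al. [9] showed that the regret bound of one such method can be $\Omega(T^{3/4})$ when $\tau\le r$. Our main lower bound concerns sketches larger than the rank.

The closest result is Theorem 1 of [15], a high-probability bound for ADA-DP. With $X_t$ the outer product matrix of the data, it contains a term proportional to $\epsilon\sum_t\|X_t^{1/2}\|$. For unit data of fixed rank, making this term $O(\sqrt T)$ requires $\tau$ of order $T^2$. In expectation, we remove the term and need only $\tau=r+1$. We know of no published regret bound for ADA-GP, and no published lower bound specific to either method.

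**Random projection** Linear sketches can be defeated by adaptive queries to a reused random matrix [4,10]. Here each random vector is used once, and the only adaptivity in our example comes from the learner. For fixed inputs, inverting a Gaussian sketch inflates the mean by about $\tau/(\tau-r)$, which is known as inversion bias [6]. Our bound for ADA-DP shows that this bias alone costs only a logarithm in regret.

Our proofs borrow three ideas. Lemma 3 is a quantitative variant of the analysis of normalized gradient descent by Arora, Li and Panigrahi [2]. Its invariant sets, its pairing of steps, and the use of occasional random perturbations are theirs. The Laplacian computations in Lemma 6 are of the kind used for Wishart processes [3]. Theorem 4 uses the leave-one-out method for resolvents [13], applied to sketching in [7].

## 3 Regret of adaptive methods with random projection

This section states our results. All proofs are in Appendix A.

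### 3.1 Problem setting

The learner plays $\beta_t$ in $\mathcal K=\{\beta\in\mathbb R^d:\|\beta\|\le D\}$, where $0<D\le\infty$, and receives a subgradient $g_t$ of a convex loss $f_t$ at $\beta_t$. For a deterministic $\beta^*\in\mathcal K$, the regret is $R(T)=\sum_{t\le T}(f_t(\beta_t)-f_t(\beta^*))$. Given $\eta,\sigma>0$, both methods start from $\beta_1=0$, $S_0=0$ and update
$$\begin{aligned}S_t&=S_{t-1}+\xi_ta_t^\top,\qquad H_t=\sigma I+(S_t^\top S_t)^{1/2},\\ \beta_{t+1}&=\operatorname*{argmin}_{\beta\in\mathcal K}\Big\{\eta g_t^\top\beta+\tfrac12\|\beta-\beta_t\|_{H_t}^2\Big\}.\end{aligned}\tag{2}$$
ADA-GP takes $a_t=g_t$. ADA-DP applies to losses $f_t(\beta)=l_t(x_t^\top\beta)$ and takes $a_t=x_t$. For $D=\infty$ and Gaussian $\xi_t$, these are Algorithms 1 and 2 of [15]. Finite $D$ is an instance of the composite version described there.

The vectors $\xi_t\in\mathbb R^\tau$ are i.i.d. We call them *isotropic* if they have mean zero, covariance $I/\tau$ and finite moments of all orders. Examples are Gaussian vectors $\mathcal N(0,I/\tau)$ and the sign and sparse vectors of [1].

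An *instance of rank* $r\le d$ satisfies $\|g_t\|\le1$ and $\operatorname{rank}G_T\le r$ almost surely. Its loss and subgradient in round $t$ may depend on $\xi_1,\dots,\xi_{t-1}$. It is *oblivious* if the losses and the rule for choosing subgradients are fixed in advance. In our examples, the derivative of $|\cdot|$ at zero is taken to be $1$.

"Large $T$" means that $T$ exceeds a threshold depending on all other parameters. The letters $c,C$ denote positive absolute constants.

**Table 1** Notation

| Notation | Meaning |
|---|---|
| $k$ | Oversampling $\tau-r$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\lVert x\rVert_H^2$ | $x^\top Hx$ |
| $\lvert S\rvert$ | $(S^\top S)^{1/2}$ |
| $\lambda(S)$ | Smallest eigenvalue of $S^\top S$ |
| $X_t$ | $\sum_{i\le t}x_ix_i^\top$ |

### 3.2 Bounds for ADA-GP

Our examples depend only on the first $r$ coordinates. The iterates stay in that subspace, so we describe the examples with $d=r$. A *probe* consists of two consecutive rounds with the same loss $|x^\top\beta|$, where $x$ is a fresh uniform unit vector.

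**Construction 1** Let $1/\varepsilon$ and $m$ be positive integers, and let $\gamma=1/30$. Repeat the following block until round $T$.

1. Perform $m$ probes.
2. *Reset:* use the loss $\gamma\|\beta\|$ for $m$ rounds.
3. *Kick:* use the loss $\gamma|x^\top\beta|$ once, with a fresh uniform unit vector $x$.
4. *Main rounds:* use the loss $\|\beta\|$ for $N=4m/\varepsilon$ rounds.

**Theorem 1** *Let $2\le r<\tau$ and $0<D\le\infty$, and let the projections be isotropic. For every $\varepsilon>0$ and all large $T$, there is an oblivious instance of rank $r$ on which ADA-GP has*
$$\mathbb E R(T)\ge\eta\sqrt{\frac{\tau-1}{\tau-r+1}}\,\sqrt{rT}.$$
*All its losses are minimized at $\beta^*=0$, and at least $(1-\varepsilon)T$ of them equal the Euclidean norm of the first $r$ coordinates.*

The next theorem shows that no instance is substantially worse.

**Theorem 2** *Let $k=\tau-r\ge1$ and $D<\infty$, and let the projections be Gaussian. Put $c_k=2k/(2k-1)$ for $k\ge3$, and $c_1=c_2=18$. On every instance of rank $r$, ADA-GP ensures*
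$$\mathbb E R(T)\le\frac{\sigma D^2}{2\eta}+\Big(\frac{8D^2}{\eta}+c_k\eta\sqrt{\frac\tau k}\Big)\sqrt{rT}.$$
*The bound also holds with $C\,\mathbb E\operatorname{tr}G_T^{1/2}$ in place of $\sqrt{rT}$.*

**Remark** Theorem 1 holds for arbitrarily small $D$. For $r\ge2$, the best coefficient of $\eta\sqrt{rT}$ in a bound of this form is therefore $(1+O(1/k))\sqrt{\tau/k}$. At $\tau=2r$ it tends to $\sqrt2$ as $r\to\infty$, whereas the coefficient in (1) is $1$.

A smaller step size cannot remove the loss, because the other term is also necessary.

**Theorem 3** *Let $\tau>r$ and $D<\infty$, and let the projections be Gaussian. For all large $T$, there is an oblivious instance of rank $r$ on which ADA-GP has $\mathbb E R(T)\ge c(D^2/\eta)\sqrt{rT}$.*

**Remark** For $2\le r<\tau$, Gaussian projections and large $T$, Theorems 1–3 show that the worst-case expected regret on a ball is
$$\Theta\Big(\big(D^2/\eta+\eta\sqrt{\tau/k}\big)\sqrt{rT}\Big).$$
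The best fixed step size gives $\Theta(D(\tau/k)^{1/4}\sqrt{rT})$. Hence ADA-GP matches the order $D\sqrt{rT}$ of (1) if and only if $\tau-r=\Omega(r)$.

### 3.3 Bounds for ADA-DP

When the sketched vectors are fixed in advance, the dependence on $\tau/k$ is exponentially smaller.

**Theorem 4** *Let $D<\infty$, and let the projections be Gaussian. Suppose the data are fixed in advance, $\operatorname{rank}X_T\le r<\tau$, and each $l_t$ is convex and 1-Lipschitz. Then ADA-DP ensures*
$$\mathbb E R(T)\le\frac{\sigma D^2}{2\eta}+\Big(\frac{8D^2}{\eta}+C\eta\log\frac{e\tau}{k}\Big)\operatorname{tr}X_T^{1/2}.$$

**Remark** On oblivious linear losses, ADA-GP coincides with ADA-DP. So for $\tau=r+1$, $\eta=D$ and large $T$, its expected regret is $O(\log r)\cdot D\sqrt{rT}$ on oblivious linear instances, but $\Omega(\sqrt r)\cdot D\sqrt{rT}$ on an oblivious convex one. Linear losses are not the hardest oblivious losses for this algorithm.

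Finally, the logarithm is necessary, and so is the condition $\tau>r$.

**Theorem 5** *Let $0<D\le\infty$, and let the projections be Gaussian. For all large $T$, there are unit vectors $x_1,\dots,x_T$ in an $r$-dimensional subspace such that, on the losses $|x_t^\top\beta|$ with $\beta^*=0$, both methods have*
$$\mathbb E R(T)\ge\begin{cases}c\,\eta\log(e\tau/k)\sqrt{rT}&\text{if }\tau>r,\\ c'\sqrt T\log T&\text{if }\tau=r,\\ c'\,T&\text{if }\tau<r,\end{cases}$$
*where $c'>0$ does not depend on $T$.*

## 4 Conclusions and future work

For fixed parameters, large horizons and Gaussian projections on a ball, we determined how the sketch size affects the expected regret of ADA-GP and ADA-DP. Both need exactly $r+1$ rows for the $\sqrt T$ rate. Above that threshold, feedback raises the coefficient of $\eta\sqrt{rT}$ from order $\log(e\tau/k)$ to order $\sqrt{\tau/k}$.

The lower bounds concern these two algorithms and are not minimax bounds, since gradient descent attains $O(D\sqrt T)$ on a ball (see the discussion in [5]). They do not cover parameters that vary with $T$. The upper bounds hold in expectation, and sharp high-probability versions remain open. It would also be interesting to remove the auxiliary rounds from Construction 1.

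## A Theoretical analysis

We first state six lemmas, then prove the theorems, and finally prove Lemmas 2–6.

### A.1 Supporting results

**Lemma 1** (Proposition 3 and Lemma 10 of [8]). *With $H_0=\sigma I$, the update (2) satisfies*
$$R(T)\le\frac{\sigma\|\beta^*\|^2}{2\eta}+\frac1{2\eta}\sum_{t=1}^T(\beta_t-\beta^*)^\top(H_t-H_{t-1})(\beta_t-\beta^*)+\frac\eta2\sum_{t=1}^Tg_t^\top H_t^{-1}g_t.$$
*Moreover, $\sum_{t\le T}g_t^\top(G_t^{1/2})^\dagger g_t\le2\operatorname{tr}G_T^{1/2}$, where $\dagger$ denotes the pseudo-inverse.*

**Lemma 2** *Let $d=r$, let the projections be isotropic, and put $h=\sigma+1+2r\eta/D$. For either method, a probe starting in round $t$ has conditional expected loss at least $\frac\eta{2r}\operatorname{tr}\big((|S_{t-1}|+hI)^{-1}\big)$.*

**Lemma 3** *Let $P\succ0$ have largest eigenvalue $p$, with unit eigenvector $v$. Suppose $\|b_0\|\le p/12$ and $v^\top b_0\ne0$. Define $u_j=b_j/\|b_j\|$ and $b_{j+1}=b_j-Pu_j$. Then no $b_j$ is zero. With $\Lambda=\frac p2\log(p/|v^\top b_0|)$, we have for every $N$*
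$$\sum_{j<N}(p-2\|b_j\|)\le\Lambda,\qquad\sum_{j<N}(p-u_j^\top Pu_j)\le\Lambda+\|b_0\|_{P^{-1}}^2.$$

**Lemma 4** *Fix $\tau>r$, $\delta,\vartheta>0$ and an isotropic vector $\xi$. Let $S\in\mathbb R^{\tau\times r}$ have all singular values in $[\delta\sqrt t,\sqrt t/\delta]$, and put $\zeta=\sqrt{\lambda(S)/t}$. Uniformly over such $S$ and unit vectors $g$,*
$$\begin{aligned}\tau\,\mathbb E[\lambda(S+\xi g^\top)-\lambda(S)]\le{}&k+1-2(r-1)\vartheta\zeta+\vartheta^2\big(\|S\|_F^2/t-r\zeta^2\big)\\&+r^2\vartheta^2\big(\|Sg\|^2/t-\zeta^2\big)+O(t^{-1/2}).\end{aligned}$$

For $z>0$ and a $\tau\times r$ matrix $S$ with $A=S^\top S$, define
$$M=(A+z^2I)^{-1},\quad L=\log\det(I+A/z^2),\quad W=\tau-\operatorname{tr}(MA)=k+z^2\operatorname{tr}M.$$
Integrals in $z$ are over $(0,\infty)$. Diagonalizing $A$ gives
$$|S|=\frac2\pi\int(I-z^2M)\,dz,\quad \operatorname{tr}|S|=\frac1\pi\int L\,dz,\quad a^\top|S|^{-1}a=\frac2\pi\int a^\top Ma\,dz,\tag{3}$$
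where the last quantity is infinite if $a$ is outside the range of $A$. Our potential is
$$\Phi(S)=\frac2\pi\int\psi(L)\,dz,\qquad\psi(L)=\frac{r\tau}k\log\Big(1+\frac k\tau\big(e^{L/r}-1\big)\Big).$$
It depends only on the nonzero singular values, so it is defined for any matrix of rank at most $r$.

In the next two lemmas, $k\ge1$, $S\in\mathbb R^{\tau\times r}$ and $a\in\mathbb R^r\setminus\{0\}$ are fixed, $\xi\sim\mathcal N(0,I/\tau)$, and $S'=S+\xi a^\top$.

**Lemma 5** *Let $1/q_z=a^\top(S'^\top S'+z^2I)^{-1}a$. Then $q_z$ is a convex quadratic function of $\xi$, and*
$$\mathbb E\int\frac{dz}{q_z}\le9\int\frac{dz}{\mathbb Eq_z}.$$

**Lemma 6** *The following inequalities hold.*

(a) $\mathbb E\,w^\top(|S'|-|S|)w\le4\|w\|^2\,\mathbb E[\operatorname{tr}|S'|-\operatorname{tr}|S|]$ *for every fixed $w$, and the right side is nonnegative.*

(b) $\mathbb E\,a^\top(\sigma I+|S'|)^{-1}a\le c_k\,\mathbb E[\Phi(S')-\Phi(S)]$.

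(c) $\Phi(S)\le\sqrt{\tau/k}\,\min\{2\sqrt r\|S\|_F,\ 12\operatorname{tr}|S|\}$.

### A.2 Proof of Theorem 1

We bound the regret averaged over the random vectors in Construction 1. They are independent of the projections, so some fixed realization attains the bound.

All losses are nonnegative and vanish at $0$. We may assume
$$\mathbb E\sum_{t\le T}f_t(\beta_t)\le\eta\sqrt{r\tau T},\tag{4}$$
since otherwise we are done. We choose a small $\varepsilon$, then small $\delta$ and $\kappa$, then a large $m$, and finally let $T\to\infty$. The block length is $B=3m+1+N\le8m/\varepsilon$. Define
$$\zeta_t=\sqrt{\lambda(S_{t-1})/t},\qquad w_T=\sum_{t\le T}t^{-1/2},\qquad \operatorname{Av}[Y_t]=\frac1{w_T}\sum_{t\le T}t^{-1/2}\,\mathbb EY_t.$$

*Step 1: most blocks are good.* Consider a complete block that starts after round $t_0\ge\varepsilon^2T$. Put $P=\eta\sqrt{t_0}|S_{t_0}|^{-1}$, with largest eigenvalue $p$ and unit eigenvector $v$. Scale the iterate as $b=\sqrt{t_0}\beta$. Call the block *good* if:

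(i) the singular values of $S_{t_0}/\sqrt{t_0}$ lie in $[\delta,1/\delta]$;

(ii) the sum of $\|\xi_t\|$ over the block is at most $T^{1/4}$;

(iii) $\|b\|\le p/25$ after the reset;

(iv) $|v^\top b|\ge\kappa$ after the kick.

Since $\mathbb E\|S_t\|_F^2\le t$, the upper bound in (i) fails with probability at most $\delta^2$. If the lower bound fails, the conditional mean of the smallest singular value stays below $\delta\sqrt T+B$ throughout the block. By Lemma 2 and Jensen's inequality, the probes then cost at least $m\eta/(4r\delta\sqrt T)$ in conditional expectation. By (4), the expected fraction of such blocks is $O(\delta/\varepsilon)$, with a constant independent of $m$. Condition (ii) fails with probability $o(1)$.

Under (i) and (ii), the eigenvalues of $P$ lie in $[\eta\delta,\eta/\delta]$, and $P_t:=\eta\sqrt{t_0}H_t^{-1}=P+o(1)$ uniformly in the block. An unconstrained reset step sends $b=\rho u$, with $\|u\|=1$, to $(\rho I-\gamma P_t)u$. The new norm is at most
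$$\max\{\rho-\gamma\eta\delta/2,\ p/25\}.$$
This also holds when $b=0$, and it shows that the constraint is inactive. If (iii) fails, the norm has therefore fallen by at least $\gamma\eta\delta/2$ in every reset round. The reset then costs at least $\gamma^2\eta\delta m^2/(4\sqrt T)$. By (4), the expected fraction of blocks satisfying (i) and (ii) but not (iii) is $O(1/(\varepsilon\delta m))$.

Under (i)–(iii), the kick sends $b$ to $b\pm\gamma Px+o(1)$, whose norm is at most $p/12$. If (iv) fails, $\gamma p\,v^\top x$ is within $2\kappa$ of one of two numbers determined before the kick. Since $r\ge2$, the distribution function of $v^\top x$ is uniformly continuous. The probability of this event is therefore uniformly small for small $\kappa$.

We can thus make the expected fraction of blocks violating (i)–(iv) at most $\varepsilon^2$. Let $I_t$ indicate that $t$ is a main round of a good block. The rounds up to $\varepsilon^2T$ have total weight $\varepsilon+o(1)$, and the auxiliary rounds have total weight at most $\varepsilon+o(1)$. Each later round has weight at most $1/(\varepsilon T)$. Hence
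$$\operatorname{Av}[1-I_t]\le4\varepsilon.$$

*Step 2: the gradients follow the weakest direction.* Let $b_0$ be the scaled iterate after the kick. In good blocks, $(P,v,b_0)$ lies in a compact set on which Lemma 3 applies. On this set, the first $N$ iterates of that lemma are bounded away from zero, so its recursion is Lipschitz near them. Since $P_t=P+o(1)$, the actual scaled iterates follow them up to $o(1)$, and the constraint is inactive.

The right sides in Lemma 3 are bounded independently of $m$. Also $p=\eta/\zeta_t+o(1)$ in the block. For large $m$, the first inequality of the lemma gives
$$\mathbb ER(T)\ge(1-\varepsilon)\frac{\eta w_T}2\operatorname{Av}[I_t/\zeta_t]\ge(1-\varepsilon)\frac{\eta w_T}2\,\frac{(1-4\varepsilon)^2}{\bar\zeta},\tag{5}$$
where $\bar\zeta=\operatorname{Av}[\zeta_t]$ and the last step is the Cauchy–Schwarz inequality.

Put $\Gamma_t=\|S_{t-1}g_t\|^2/t-\zeta_t^2$. In the main rounds of a good block,
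$$0\le\Gamma_t=\eta^2g_t^\top(P^{-2}-p^{-2}I)g_t+o(1)\le\frac2{\eta\delta^3}(p-g_t^\top Pg_t)+o(1).$$
For large $m$, the second inequality of Lemma 3 therefore gives $\operatorname{Av}[I_t\Gamma_t]\le\varepsilon^2$.

*Step 3: the weakest direction stays weak.* Let $J_t$ indicate that $t\ge\varepsilon^2T$, $\|g_t\|=1$, $\Gamma_t\le\varepsilon$, and the singular values of $S_{t-1}/\sqrt t$ lie in $[\delta/2,2/\delta]$. This indicator is determined before $\xi_t$ is drawn. By Markov's inequality, $\operatorname{Av}[1-J_t]\le5\varepsilon$.

Write $\mathbb E_t$ for expectation over $\xi_t$. When $J_t=1$, we apply Lemma 4. Otherwise, testing on a bottom singular vector of $S_{t-1}$ gives $\mathbb E_t[\lambda(S_t)-\lambda(S_{t-1})]\le1$. In both cases,
$$\begin{aligned}\tau\,\mathbb E_t[\lambda(S_t)-\lambda(S_{t-1})]\le{}&k+1-2(r-1)\vartheta\zeta_t+\vartheta^2\big(\|S_{t-1}\|_F^2/t-r\zeta_t^2\big)\\&+r^2\vartheta^2\varepsilon+(1-J_t)(\tau+2r\vartheta\zeta_t)+o(1).\end{aligned}$$
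Apply $\operatorname{Av}$. The left side becomes nonnegative by summation by parts, since $\lambda\ge0$, $\lambda(S_0)=0$ and the weights decrease. On the right, use $\mathbb E\zeta_t^2\le\mathbb E\|S_{t-1}\|_F^2/t\le1$ and the Cauchy–Schwarz inequality. We obtain
$$2(r-1)\vartheta\bar\zeta+r\vartheta^2\bar\zeta^2\le k+1+\vartheta^2+O(\sqrt\varepsilon),\tag{6}$$
with a constant depending only on $\tau,r,\vartheta$. Choose
$$\zeta_*^2=\frac{k+1}{r(\tau-1)+1},\qquad\vartheta=\frac{(r-1)\zeta_*}{1-r\zeta_*^2}.$$
Here $1-r\zeta_*^2=(r-1)^2/(r(\tau-1)+1)>0$. The left side of (6) is increasing in $\bar\zeta$ and equals $k+1+\vartheta^2$ at $\zeta_*$. Thus $\bar\zeta\le\zeta_*+O(\sqrt\varepsilon)$.

Since $w_T\sim2\sqrt T$, (5) gives $\mathbb ER(T)\ge(1-O(\sqrt\varepsilon))\eta\sqrt T/\zeta_*$. As $1/\zeta_*^2>r(\tau-1)/(k+1)$, a sufficiently small $\varepsilon$ completes the proof. ∎

### A.3 Proof of Theorem 2

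The quantities $S_{t-1}$, $\beta_t$ and $g_t$ are determined before $\xi_t$. We apply Lemma 6 conditionally, in an $r$-dimensional subspace containing $g_1,\dots,g_t$. Since $\|\beta_t-\beta^*\|\le2D$, Lemma 1 gives
$$\mathbb ER(T)\le\frac{\sigma D^2}{2\eta}+\frac{8D^2}\eta\,\mathbb E\operatorname{tr}|S_T|+\frac\eta2\,\mathbb E\sum_tg_t^\top H_t^{-1}g_t.\tag{7}$$
By Lemma 6(b), the last expectation is at most $c_k\mathbb E\Phi(S_T)$. The first claim follows from Lemma 6(c), together with $\operatorname{tr}|S_T|\le\sqrt r\|S_T\|_F$ and $\mathbb E\|S_T\|_F^2\le T$.

For the second claim, it suffices to show $\mathbb E\operatorname{tr}|S_T|\le\sqrt2\,\mathbb E\operatorname{tr}G_T^{1/2}$. Let $V_t=\epsilon I+G_t^{1/2}$ with $\epsilon>0$. These matrices increase with $t$, and $V_t$ is determined before $\xi_t$. Hence
$$\mathbb E\operatorname{tr}(S_tV_t^{-1}S_t^\top)\le\mathbb E\operatorname{tr}(S_{t-1}V_{t-1}^{-1}S_{t-1}^\top)+\mathbb E\,g_t^\top V_t^{-1}g_t.$$
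By Lemma 1, $\mathbb E\operatorname{tr}(S_TV_T^{-1}S_T^\top)\le2\,\mathbb E\operatorname{tr}G_T^{1/2}$. Now use $(\operatorname{tr}|S_T|)^2\le\operatorname{tr}(S_TV_T^{-1}S_T^\top)\operatorname{tr}V_T$ and the Cauchy–Schwarz inequality, and let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 3

Let $d=r$, $\beta^*=0$ and $n=\lfloor T/(8r)\rfloor$, and let $\alpha\in(0,1)$ be a small absolute constant. We use three kinds of phases.

- A *shake* of coordinate $i$ has two rounds, with losses $s\,e_i^\top\beta$ and $-s\,e_i^\top\beta$ for a fresh uniform sign $s$. Its regret is $g_t^\top(\beta_t-\beta_{t+1})\ge0$.
- A *return* has $n$ rounds with loss $T^{-1/4}\|\beta\|$. Its regret is nonnegative.
- A *pull* has $n$ rounds with loss $\frac{6\alpha D}{\eta\sqrt n}\|\beta-De_i/3\|$. Its regret is at least $-2\alpha D^2\sqrt n/\eta$.

First shake every coordinate $\lfloor\alpha^2n\rfloor$ times, and return. Then, for $i=1,\dots,r$, pull toward $De_i/3$, shake coordinate $i$ another $n$ times, and return. Fill the remaining rounds with zero losses.

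Absorb the gradient signs of the shakes into the Gaussian vectors, which remain independent of those signs. The contribution of the shakes to $S_t/\sqrt n$ then consists of independent Brownian motions, one per column, sampled at deterministic times. After the initial shakes, one column moves at a time. Its distance from the span of the others is the norm of a Brownian motion in dimension $k+1\ge2$, so it almost surely never vanishes. Pulls and returns contribute a martingale with second moment $O(\sqrt T)$.

By continuity of the paths and Doob's inequality, there is $\delta>0$ such that the following holds with probability at least $0.99$ for large $T$. After the initial shakes, $\delta\sqrt T I\preceq H_t\preceq\delta^{-1}\sqrt TI$, and $H_t$ changes by $o(\sqrt T)$ within each pull or return.

On this event, consider a pull or return with center $y$, slope $\gamma'$ and initial matrix $H$. As in A.2, one step changes $\rho=\|\beta-y\|$ to at most $\max\{\rho-\eta\gamma'\delta/\sqrt T,o(1)\}$. So returns end at distance $o(1)$ from $0$, and the constraint is inactive in pulls and returns. Expanding $\|\beta_{t+1}-y\|_H^2$, using $HH_t^{-1}=I+o(1)$ and summing over the phase gives
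$$2\eta\sum_tf_t(\beta_t)=\|\beta_{\rm start}-y\|_H^2-\|\beta_{\rm end}-y\|_H^2+o(\sqrt T).\tag{8}$$

Fix $i$. By Markov's inequality, $\|Se_i\|\le15\alpha\sqrt n$ at the start of its pull with probability at least $0.99$. The right side of (8) is then at most $\frac53\alpha D^2\sqrt n+o(\sqrt T)$, and the left side is at least $12\alpha D\sqrt n(\rho_{\rm end}-o(1))$. So the pull ends at a point $b$ within $D/6$ of $De_i/3$.

Each following shake, if unconstrained, moves the iterate by $s\eta(H_{t+1}^{-1}-H_t^{-1})e_i$. Under the bounds on $H_t$, this has norm $O(\|\xi_{t+1}\|/T)$. The signs are independent of the matrices in these shakes. By Kolmogorov's inequality, outside a further event of probability $o(1)$, the iterate stays within $o(1)$ of $b$ and the constraint stays inactive.

These shakes add an independent $\mathcal N(0,2nI/\tau)$ vector to column $i$. A shift can only decrease the Gaussian measure of a centered ball, and $\Pr(\chi^2_\tau\ge\tau/2)\ge1/2$. So afterwards $\|Sb\|\ge|e_i^\top b|\sqrt n$ with probability at least $1/2$. Since $r<\tau$, we also have $\|S\|\le C\sqrt n$ with probability at least $0.99$.

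All these events hold together with probability at least $1/3$, and then $b^\top|S|b\ge\|Sb\|^2/\|S\|\ge cD^2\sqrt n$. By (8), the next return has expected regret at least $cD^2\sqrt n/\eta$, with $c$ independent of $\alpha$. The total expected regret is at least $r(c-2\alpha)D^2\sqrt n/\eta$. Choose $\alpha$ small and fix a realization of the signs. ∎

### A.5 Proof of Theorem 4

Inequality (7) also holds for ADA-DP, and $\mathbb E\operatorname{tr}|S_T|\le\operatorname{tr}X_T^{1/2}$ by concavity. Since $|l_t'|\le1$, it remains to bound $\sum_t\mathbb E\,x_t^\top H_t^{-1}x_t$.

Fix $t$ and work in an $r$-dimensional space containing the data. In an eigenbasis of $X_t$, with eigenvalues $\lambda_i$, the columns of $S=S_t$ are independent $\mathcal N(0,\lambda_iI/\tau)$ vectors. Let $S_{-i}$ be $S$ with column $i$ set to zero. Put $Q_i=z^2(z^2I+S_{-i}S_{-i}^\top)^{-1}$ and $W_i=\operatorname{tr}Q_i$. The Schur complement formula gives $1/M_{ii}=z^2+\|Se_i\|_{Q_i}^2$. Together with eigenvalue interlacing, this yields
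$$\mathbb E[1/M_{ii}\mid S_{-i}]=z^2+\lambda_iW_i/\tau,\qquad W\le W_i\le W+1.\tag{9}$$

Let $Y=\tau/(W+1)$ and $\omega=\omega_t(z)=1/\mathbb EY$. Start from $1=k/W+\sum_iz^2M_{ii}/W$. By (9) and the conditional Jensen inequality,
$$1\ge\mathbb E\frac kW+\sum_i\mathbb E\frac{z^2}{W_i(z^2+\lambda_iW_i/\tau)}\ge\frac1\tau\,\mathbb E\Big[kY+\sum_i\frac{z^2Y^2}{z^2Y+\lambda_i}\Big].$$
The bracket is convex in $Y$, so
$$\omega\ge\frac1\tau\Big(k+\sum_i\frac{z^2}{z^2+\omega\lambda_i}\Big)\ge\frac1r\sum_i\frac{z^2}{z^2+\omega\lambda_i}.\tag{10}$$

For $\lambda_i>0$, apply Lemma 5 conditionally on $S_{-i}$. Since $W_i\ge(W+1)/2$ and $Y/(z^2Y+\lambda_i)$ is concave in $Y$,
$$\mathbb E\int M_{ii}\,dz\le18\,\mathbb E\int\frac{Y\,dz}{z^2Y+\lambda_i}\le18\int\frac{dz}{z^2+\omega\lambda_i}.$$
The matrix $\mathbb EM$ is diagonal by sign symmetry, and $x_t$ lies in the range of $X_t$. By (3),
$$\mathbb E\,x_t^\top H_t^{-1}x_t\le\frac{36}\pi\int x_t^\top\big(z^2I+\omega_t(z)X_t\big)^{-1}x_t\,dz.\tag{11}$$

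We sum the integrand over $t$, grouping rounds by the size of $\omega_t(z)$. For $w>0$, let $\ell_t=\log\det(I+wX_t/z^2)$. The matrix determinant lemma gives
$$x_t^\top(z^2I+wX_t)^{-1}x_t\le w^{-1}\min\{1,\ell_t-\ell_{t-1}\}.$$
Taking $w=1/16$ and using (3), the rounds with $\omega_t(z)>1/16$ contribute at most $4\pi\operatorname{tr}X_T^{1/2}$ after integration.

Now let $w\le1/32$ be a power of two. If $\omega_t(z)\in(w,2w]$, then (10) and the AM–GM inequality give $4w\ge e^{-\ell_t/r}$. We apply this to the first such round and telescope over the later ones. With $\mu=\operatorname{tr}X_T^{1/2}/r$, we have $\ell_T\le2r\log(1+\sqrt w\mu/z)$. Since $8ew\le1$, these rounds contribute at most
$$\frac{1+\ell_T+r\log(4w)}w\le\frac rw\log\Big(8ew+\frac{8ew^2\mu^2}{z^2}\Big)\le\frac rw\log\Big(1+\frac{8ew^2\mu^2}{z^2}\Big).$$
The last bound also holds if there is no such round. Its integral is $\pi\sqrt{8e}\operatorname{tr}X_T^{1/2}$. By (10), $\omega>k/\tau$, so at most $\log_2(\tau/k)$ values of $w$ occur. Substituting into (11) and (7) completes the proof. ∎

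### A.6 Proof of Theorem 5

Let $d=r$ and use independent probes until round $T$. Since $g_t=\pm x_t$, with a sign determined before $\xi_t$, the iterates of the two methods have the same law.

Given the data, $S_t$ is distributed as $\Xi X_t^{1/2}$, where $\Xi\in\mathbb R^{\tau\times r}$ has independent $\mathcal N(0,1/\tau)$ entries. For large $T$, we have $X_T\preceq(2T/r)I$ with probability at least $1/2$. Lemma 2 gives
$$\mathbb ER(T)\ge\frac{\eta\lfloor T/2\rfloor}{4r}\,\mathbb E\operatorname{tr}\Big(\big(hI+\sqrt{2T/r}\,|\Xi|\big)^{-1}\Big).\tag{12}$$

If $\tau<r$, then $|\Xi|$ is singular and the trace is at least $1/h$.

If $\tau=r$, the smallest singular value is at most the distance from one column to the span of the others. This distance is distributed as $|\mathcal N(0,1/\tau)|$, so the expected trace is $\Omega(\log T/\sqrt T)$.

If $\tau>r$, put $y=\mathbb EM_{11}$ for $S=\Xi$, and $\nu=(k+1)/\tau$. By symmetry, $\mathbb EW=k+rz^2y$. Then (9) and Jensen's inequality give $1\le y(z^2+\nu+z^2y)$. For $z\le1$, this forces $y\ge1/(2(z+\nu))$. By (3),
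$$\mathbb E\operatorname{tr}\big(|\Xi|^{-1}\big)\ge\frac r\pi\log\Big(1+\frac\tau{k+1}\Big)\ge cr\log\frac{e\tau}k.$$
Dividing (12) by $\sqrt T$ and applying monotone convergence gives the claim.

In each case, some fixed realization of the data attains the bound. ∎

### A.7 Proof of Lemma 2

If $\|\beta_t\|>D/2$, then
$$\mathbb E|x^\top\beta_t|\ge\mathbb E(x^\top\beta_t)^2/\|\beta_t\|\ge D/(2r)\ge\eta/(2h),$$
which suffices.

Otherwise, let $w=\eta(H_t+h_0I)^{-1}g_t$ with $h_0=2r\eta/D$. The point $\beta_t-w$ is feasible. Comparing it with $\beta_{t+1}$ in (2) gives
$$|x^\top\beta_t|+|x^\top\beta_{t+1}|\ge g_t^\top(\beta_t-\beta_{t+1})\ge\frac\eta2\,x^\top(H_t+h_0I)^{-1}x.$$
The square root is operator concave, so $\mathbb E_t|S_t|\preceq(S_{t-1}^\top S_{t-1}+xx^\top)^{1/2}\preceq|S_{t-1}|+I$. Now use operator convexity of the inverse and $\mathbb Exx^\top=I/r$. ∎

### A.8 Proof of Lemma 3

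Rescale so that $p=1$, and put $\rho_j=\|b_j\|$. From $b_{j+1}=(\rho_jI-P)u_j$ we get
$$\rho_{j+1}\le\max\{\rho_j,1-\rho_j\},\qquad v^\top b_{j+1}=-\frac{1-\rho_j}{\rho_j}\,v^\top b_j.\tag{13}$$
By induction, $0<\rho_j<1$ and $v^\top b_j\ne0$.

Let $\Pi_\theta$ project onto the eigenspaces of $P$ with eigenvalue at most $\theta$. The same recursion gives $\|\Pi_\theta b_{j+1}\|\le\max\{\|\Pi_\theta b_j\|,\theta\}$. Hence $\|\Pi_\theta b_j\|^2\le\theta^2+1/144$ for all $j$.

We claim that $\rho:=\rho_j>1/2$ implies $\rho_{j+1}\le1/2$. Let $a=2\rho-1$. For $x\in(0,1]$,
$$(\rho-x)^2\le(1-\rho)^2+\int_0^a2(\rho-\theta)\mathbf 1\{x\le\theta\}\,d\theta.$$
Average over the eigenvalues of $P$, weighted by the squared coordinates of $u_j$. This gives
$$\rho_{j+1}^2\le\frac{(1-a)^2}4+\int_0^a2(\rho-\theta)\frac{\theta^2+1/144}{\rho^2}\,d\theta\le\frac{(1-a)^2}4+\frac{2a^2}9+\frac a{36}\le\frac14.$$
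The middle step uses $\frac23y-\frac12y^2\le\frac29$ with $y=a/\rho$.

So each index with $\rho_j>1/2$ can be paired with its predecessor, which has $\rho_{j-1}\le1/2$. By (13), $\rho_j\le1-\rho_{j-1}$ in such a pair. The function $\varphi(\rho)=\log\frac{1-\rho}\rho-2(1-2\rho)$ is decreasing and satisfies $\varphi(1-\rho)=-\varphi(\rho)$. Its sum over each pair is nonnegative, as is its value at each unpaired index. Therefore
$$2\sum_{j<N}(1-2\rho_j)\le\log\frac{|v^\top b_N|}{|v^\top b_0|}\le\log\frac1{|v^\top b_0|}.$$
This is the first inequality. The second follows by summing $\|b_{j+1}\|_{P^{-1}}^2=\|b_j\|_{P^{-1}}^2-2\rho_j+u_j^\top Pu_j$. ∎

### A.9 Proof of Lemma 4

Write the SVD as $Sv_j=s_ju_j$, with $s_1\le\dots\le s_r$. Put $\lambda=s_1^2$, $\xi_{(j)}=u_j^\top\xi$, $\alpha=g^\top v_1$, $\theta=\vartheta/\sqrt t$ and $\mu=(r-1)\theta$. We test the new matrix on $v_1+y$, where
$$y=-\alpha\sum_{j\ge2}\theta_j\xi_{(j)}v_j-\mu\,\xi_{(1)}(g-\alpha v_1),\qquad\theta_j=\theta+\frac1{s_1+s_j}.$$
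Since $y\perp v_1$, we have $\lambda(S+\xi g^\top)-\lambda\le U/(1+\|y\|^2)$, with
$$U=\|Sy\|^2-\lambda\|y\|^2+2(s_1\xi_{(1)}+\xi^\top Sy)(\alpha+g^\top y)+\|\xi\|^2(\alpha+g^\top y)^2.$$
Up to polynomial factors in $\|\xi\|$, we have $\|y\|=O(t^{-1/2})$ and $|U|=O(\sqrt t)$. Dropping the denominator therefore changes the expectation by $O(t^{-1/2})$.

The $\xi_{(j)}$ are centered and uncorrelated, with variance $1/\tau$. Hence
$$\begin{aligned}\tau\,\mathbb EU={}&\alpha^2\Big[\tau+\sum_{j\ge2}\big(\theta_j^2(s_j^2-s_1^2)-2\theta_js_j\big)\Big]\\&-2\mu s_1(1-\alpha^2)+\mu^2(\|Sg\|^2-\lambda)+O(t^{-1/2}).\end{aligned}$$
Each summand equals $\theta^2(s_j^2-s_1^2)-2\theta s_1-1$. Thus
$$\tau\,\mathbb EU=\alpha^2\big[k+1+\theta^2(\|S\|_F^2-r\lambda)\big]-2\mu s_1+\mu^2(\|Sg\|^2-\lambda)+O(t^{-1/2}).$$
The bracket is nonnegative and $\alpha^2\le1$, which proves the lemma. ∎

### A.10 Proof of Lemma 5

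We have
$$q_z=\min_{x:\,a^\top x=1}\big\{z^2\|x\|^2+\|Sx+\xi\|^2\big\},$$
which is a convex quadratic in $\xi$. Let $\Pi$ project onto the orthogonal complement of $\{Sx:a^\top x=0\}$. Its rank is $n\ge k+1\ge2$, and $\mu=\Pi Sx$ is the same for all feasible $x$. Therefore $q_z=\alpha^2+b_z^2$, where
$$\alpha=\|\mu+\Pi\xi\|,\qquad b_z^2=\min_{a^\top x=1}\big\{z^2\|x\|^2+\|(I-\Pi)(Sx+\xi)\|^2\big\}.$$
The family $(b_z)$ is independent of $\alpha$. Each $b_z$ is 1-Lipschitz in $\xi$, and $b_z/z$ is nonincreasing in $z$.

Let $\bar\alpha^2=\mathbb E\alpha^2=\|\mu\|^2+n/\tau$. Since $n\ge2$, for $s>0$,
$$\big(\mathbb Ee^{-s\alpha^2}\big)^{-1}=(1+2s/\tau)^{n/2}\exp\Big(\frac{s\|\mu\|^2}{1+2s/\tau}\Big)\ge1+s\bar\alpha^2.$$
Using $1/\alpha=\int_0^\infty(\pi s)^{-1/2}e^{-s\alpha^2}ds$, we obtain $\mathbb E[\bar\alpha/\alpha]\le\sqrt\pi$.

Put $F(\alpha)=\int(\alpha^2+b_z^2)^{-1}dz$. The substitution $z=\alpha z'$ shows that $\alpha F(\alpha)$ is nondecreasing. As $F$ is nonincreasing, $F(\alpha)\le(1+\bar\alpha/\alpha)F(\bar\alpha)$. By independence, $\mathbb EF(\alpha)\le(1+\sqrt\pi)\,\mathbb EF(\bar\alpha)$.

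The Gaussian Poincaré inequality gives $\operatorname{Var}b_z\le1/\tau\le\bar\alpha^2/2$. Consequently
$$\mathbb Eq_z\le\tfrac32\bar\alpha^2+(\mathbb Eb_z)^2\le2(\bar\alpha^2+b_z^2)+2(b_z-\mathbb Eb_z)^2.$$
Dividing by $\bar\alpha^2+b_z^2$ and taking expectations gives $\mathbb E(\bar\alpha^2+b_z^2)^{-1}\le3/\mathbb Eq_z$. The lemma follows because $3(1+\sqrt\pi)<9$. ∎

### A.11 Proof of Lemma 6

For (a) and (b), regard $A,M,L,W$, evaluated at $S'$, as functions of $\xi$. Put $\phi=a^\top Ma$ and $\chi=z^2\|Ma\|^2$, so that $a^\top MAMa=\phi-\chi\ge0$. If $s_i^\top$ is row $i$ of $S'$, then $\partial_iA=as_i^\top+s_ia^\top$ and $\partial_i^2A=2aa^\top$. Let $\Delta$ be the Laplacian in $\xi$. For a fixed $w$ and $y=Mw$, differentiation gives
$$\tfrac12\Delta L=W\phi-(\phi-\chi),\tag{14}$$
$$-\tfrac12\Delta(w^\top Mw)=W(a^\top y)^2-2(a^\top y)(a^\top MAy)-\phi\,y^\top Ay.\tag{15}$$
For fixed $z>0$, the functions $F$ used below are smooth, with derivatives of at most polynomial growth. They therefore satisfy the heat equation identity
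$$\frac d{du}\mathbb EF(\sqrt u\,\xi)=\frac1{2\tau}\,\mathbb E(\Delta F)(\sqrt u\,\xi).\tag{16}$$

(a) Let $\|w\|=1$. By the Cauchy–Schwarz inequality, $(a^\top MAy)^2\le\phi\,y^\top Ay$. So (15) is at most $(W+1)(a^\top y)^2\le(W+1)\chi/z^2$. Since $W\ge1$, (14) is at least $W\chi$. Thus $L$ and $2L+z^2w^\top Mw$ both have nonnegative Laplacian. Apply (16) on $0\le u\le1$ and integrate in $z$ using (3).

(b) We have $\psi'(L)=\tau/(k+re^{-L/r})$, so $\psi$ is convex and $\psi'\le\tau/k$. The AM–GM inequality gives $W\ge k+re^{-L/r}$. By (14),
$$\frac1{2\tau}\Delta\psi(L)\ge\phi-\frac{\phi-\chi}k=\Big(1-\frac1k\Big)\phi+\frac\chi k.$$
Diagonalizing $A$ shows that $\int\chi\,dz=\frac12\int\phi\,dz$. By (16) and Tonelli's theorem,
$$\mathbb E[\Phi(S')-\Phi(S)]\ge\Big(1-\frac1{2k}\Big)\frac2\pi\int_0^1\!\!\int\mathbb E\phi(\sqrt u\,\xi)\,dz\,du.\tag{17}$$

If $k\ge3$, then (15) with $w=a$ gives $-\frac12\Delta\phi=W\phi^2-3\phi(\phi-\chi)\ge0$. Hence $\mathbb E\phi(\sqrt u\,\xi)\ge\mathbb E\phi(\xi)$ for $u\le1$.

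If $k\le2$, convexity of $q_z=1/\phi$ gives
$$\mathbb E\phi(\sqrt u\,\xi)\ge1/\mathbb Eq_z(\sqrt u\,\xi)\ge1/\mathbb Eq_z(\xi).$$
By Lemma 5, the inner integral in (17) is then at least $\frac19\int\mathbb E\phi(\xi)\,dz$. In both cases, (b) follows from (3).

(c) Here $L$ is evaluated at $S$. The AM–GM inequality gives $e^{L/r}-1\le\|S\|_F^2/(rz^2)$. Since $\int\log(1+s^2/z^2)\,dz=\pi s$ for $s\ge0$, this proves the first bound.

For the second, let $\mu=\operatorname{tr}|S|/r$, so that $e^{L/r}\le(1+\mu/z)^2$. For $z\le\mu$, we have $e^{L/r}-1\le3\mu^2/z^2$. For $z\ge\mu$, we have $\psi'(L)\le e^{L/r}\le4$, and hence $\psi(L)\le4L$. Integrating over the two ranges gives
$$\Phi(S)\le\big(2\sqrt{3\tau/k}+8\big)\operatorname{tr}|S|\le12\sqrt{\tau/k}\,\operatorname{tr}|S|.$$
This completes the proof. ∎
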